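# Delay in dynamic resource allocation with unit durations: A tight bound on the average and joint exponential tails

Claude

*Autonomous unpublished manuscript*

**Keywords:** Resource allocation; Scheduling; Fairness; Packet routing; Integrality gap

## Abstract

We study how much delay is unavoidable when requests follow fixed routes of at most $D$ unit-duration operations, every resource has capacity $b$ and receives at most $C$ operations, and waiting uses no capacity. Let $\kappa=C/b\ge 2$. Without deadlines, the worst-case optimal average delay is
$$\Theta\big(\kappa+\kappa^{b/(b+1)}D^{1/(b+1)}\big),$$
with absolute constants. For unit capacity this is $\Theta(C+\sqrt{CD})$, whereas the Leighton–Maggs–Rao theorem gives $O(C+D)$. The upper bound (a) allows arbitrary routes, release dates and minimum travel times; (b) comes with joint exponential tails, which bound the maximum delay within a factor logarithmic in the number of requests; and (c) holds for the maximum delay without that factor when routes are shortest paths, releases are simultaneous and travel times are one. Finally, for layered instances and fixed $b$, the time-indexed relaxation has worst-case integrality gap $\Theta(D^{1/(b+1)})$.

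## 1. Introduction

Organizations that share scarce resources among many users usually judge a plan by how late it makes them. An airline does not count flying time as a loss, only the time added to it. Accordingly, the binary optimization framework of Bertsimas, Gupta, and Lulli (2014), which extends the air traffic model of Bertsimas and Stock Patterson (1998), minimizes delay and controls its distribution among the owners of the requests. Those authors ask why the framework is effective. Their polyhedral results concern timing, routing and ordering constraints, and do not measure the effect of the capacity constraints.

Classical guarantees do not measure it either, because they bound completion times. A schedule that doubles every journey approximates the makespan within a factor of two, but is a poor solution if almost no delay was needed. This leads to two questions:

(a) How much delay can capacity constraints force, and can it be shared fairly?

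(b) How much of that delay does the linear relaxation detect?

We study both for unit durations, fixed routes, a common capacity $b$, and waiting that uses no capacity. Let $C\ge b$ bound the number of operations at a resource, let $D$ bound the number on a route, and let $n$ be the number of requests. Put
$$\kappa=C/b,\qquad \Phi(x)=x+x^{b/(b+1)}D^{1/(b+1)}.$$
In the absence of deadlines, our results are as follows.

1. **Average delay.** Every instance has a schedule with weighted average delay $O(\Phi(\kappa))$. For all $b$, $D$ and $C\ge2b$, some instance requires average delay $\Omega(\Phi(\kappa))$.

2. **Fairness.** The delays of our random schedule satisfy the joint tail bound of independent exponential variables. Hence all owners obtain average delay $O(\Phi(\kappa))$ simultaneously, provided that the number of requests of each is at least logarithmic in the number of owners. Maximum delay $O(\Phi(\kappa\log 2n))$ is always attainable.

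3. **Shortest routes.** If routes are shortest paths, releases are simultaneous and travel times are one, then maximum delay $O(\Phi(\kappa))$ is attainable. This is again tight for $C\ge 2b$.

4. **The relaxation.** On layered instances with fixed $b$, the worst-case integrality gap is $\Theta(D^{1/(b+1)})$, for both total and maximum delay.

We do not know whether the logarithm in item 2 can be removed for arbitrary routes.

### 1.1. Literature review

- **Packet routing.** For unit capacities, unit travel times and routes without repeated resources, Leighton, Maggs, and Rao (1994) prove that makespan $O(C+D)$ is attainable. Scheideler (1998), Peis and Wiese (2011) and Rothvoß (2013) improve the constants or the proof, and Andrews et al. (2000) give per-session guarantees. All of these allow a delay proportional to the route length, even when $C=2$. Bertsimas and Gamarnik (1999) obtain a second-order bound in the opposite regime, where the network is fixed and $C$ grows.

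- **Shortest paths.** Cidon et al. (1995) bound the delay by $n-1$. Meyer auf der Heide and Vöcking (1999) obtain makespan $O(C+D+\log n)$ with their growing-rank rule. Our Theorem 2 adapts their rule and their delay-sequence argument.

- **Larger capacities.** Cole, Maggs, and Sitaraman (2001) find a factor of about $D^{1/b}$ for wormhole routing with $b$ virtual channels. Their lower bound makes every $b+1$ messages share a channel. We repeat that gadget in phases to obtain the exponent $1/(b+1)$ when requests may wait en route.

- **Queueing networks.** Our main construction rests on the independence of a stationary queue from its past output (Burke, 1956; Kelly, 1979; Walrand, 1983). El Gamal et al. (2006) and Shah, Walton, and Zhong (2014) schedule random traffic by emulating such networks. Product form describes a single instant, so it yields mean delays but does not directly yield their tails. We add an exchange step that records long waits in independent outputs.

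To our knowledge, neither the tight order of the delay nor the joint tail bound was previously known.

### 1.2. Structure of the paper

Section 2 gives the model and Section 3 the randomized procedure. Section 4 states the theorems, Section 5 gives examples, and Section 6 concludes. All proofs are in Appendix A.

### 1.3. Notation and preliminaries

Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless $b$ is said to be fixed.

We use the following form of the Lovász Local Lemma. Consider finitely many events, each determined by a subset of a family of independent variables. Suppose that, for each event, the events sharing a variable with it (itself included) have total probability at most $1/4$. Then with positive probability none occurs. This is the general lemma (Alon & Spencer, 2008, Lemma 5.1.1) with $x_A=2\Pr(A)$.

## 2. The modeling framework

### 2.1. Data

Request $i\in\mathcal I$ consists of operations $(i,1),\dots,(i,D_i)$, with $D_i\le D$. Operation $(i,k)$ uses one unit of resource $r(i,k)$ for one period. A route may visit a resource more than once.

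Each request has an integer *timetable* $\tau_{i1}<\dots<\tau_{iD_i}$, with minimum travel times $u_{ik}=\tau_{i,k+1}-\tau_{ik}$. Its windows are
$$T_{ik}=\{\tau_{ik},\dots,\tau_{ik}+L_i\}.$$
Windows are *unlimited* if all $L_i=\infty$.

A *schedule* accepts some requests and assigns periods $t_{ik}\in T_{ik}$ to their operations. It must satisfy $t_{i,k+1}\ge t_{ik}+u_{ik}$, and each resource may process at most $b$ operations per period. The *lateness* $t_{ik}-\tau_{ik}$ is then nondecreasing in $k$. Its final value is the *delay* $d_i$. A rejected request has $d_i=\infty$.

The *congestion* is the largest number of operations at one resource whose windows contain a common period. With unlimited windows it is the largest number of operations at a resource. We let $C$ be an integer upper bound on the congestion. We assume $C\ge b$, since the timetable itself is feasible when the congestion is at most $b$.

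### 2.2. Scheduling constraints

Let $w_{ikt}$ indicate that $(i,k)$ has been processed by period $t$. When all requests must be accepted, the model is
$$w_{ik,t-1}\le w_{ikt},\qquad w_{i,k+1,t+u_{ik}}\le w_{ikt},\qquad \sum_{r(i,k)=r}(w_{ikt}-w_{ik,t-1})\le b. \tag{1}$$
Here $w_{ikt}=0$ before the window and $w_{ikt}=1$ from its last period on. Unlimited windows are represented by a sufficiently long horizon. The *relaxation* allows $w_{ikt}\in[0,1]$ and gives request $i$ the fractional delay
$$\delta_i=\sum_{t\ge\tau_{iD_i}}(1-w_{iD_it}).$$

**Remark 1.** System (1) is the unit-duration, unit-demand case of constraints (1a)–(1c) of Bertsimas et al. (2014). We do not treat their variant (1g), in which a waiting request continues to occupy a resource.

### 2.3. Two special classes

An instance has *shortest routes* if $\tau_{ik}=k$ for all operations and every route is a shortest path in the digraph whose arcs join consecutive resources of routes.

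An instance is *layered* if $\tau_{ik}=k$ and the resources are partitioned into layers so that $r(i,k)$ always lies in layer $k$. Layered instances have shortest routes.

## 3. The token procedure

The procedure simulates a random stream of *tokens* along every route. Each request then adopts the service times of one of its tokens. Given $\rho\in(0,1/4]$, set
$$\lambda=\frac{\rho}{e^2\kappa},\qquad W=\lceil100\rho^bD\rceil .$$

### 3.1. Channels

The windows at a resource are intervals, and at most $C$ of them contain any period. We can therefore assign each operation one of $C$ *channels* of its resource, so that operations sharing a channel have disjoint windows.

Suppose $k<D_i$ and $t\in T_{ik}$. Tokens that depart in period $t$ through the channel of $(i,k)$ arrive in period $t+u_{ik}$ in the channel of $(i,k+1)$. All other departing tokens leave the system.

In each period, every channel that is not fed by this rule receives an independent $\mathrm{Poisson}(\lambda)$ number of new tokens. A new token entering the channel of $(i,1)$ during $T_{i1}$ is *launched for $i$*.

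### 3.2. The service step

The tokens reaching a resource in one period form a *batch* $B\in\mathbb Z_{\ge0}^C$, indexed by channel. The batch needs $m(B)=\lceil |B|/b\rceil$ periods of service, where $|B|$ is its number of tokens. It is *large* if $|B|>b$.

Each resource keeps a stack $Q$ of entries $(B,c)$. In an entry, $B$ is a large batch and $c\in\{1,\dots,m(B)-1\}$ counts the periods of service it has received. When batch $B$ arrives, the resource acts as follows.

- If $1\le|B|\le b$, it serves $B$, which departs at once.
- If $B$ is large, it serves $b$ of its tokens and pushes $(B,1)$. Nothing departs.
- If $B=0$ and the top entry is $(B',c)$, it serves up to $b$ further tokens of $B'$. If $c+1=m(B')$, the entry is removed and $B'$ departs. Otherwise the entry becomes $(B',c+1)$ and nothing departs.
- If $B=0$ and the stack is empty, nothing happens.

Define
$$\omega(Q)=\prod_{(B,c)\text{ in }Q}\ \prod_{j=1}^C\frac{\lambda^{B_j}}{B_j!}.$$
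These weights have a finite sum (Appendix A.1). Let $\pi$ be the distribution proportional to $\omega$. The simulation starts in period $\min_i\tau_{i1}$ with independent stacks of law $\pi$.

### 3.3. The exchange step

Every token carries its own sequence of independent coins, each showing heads with probability $1/W$. After the service step, every token in the stack reveals its next coin. If the stack is empty or some coin shows heads, the stack is exchanged with a *spare* stack.

A stack with $|Q|$ tokens is thus exchanged with probability
$$f(Q)=\begin{cases}1,&Q=\emptyset,\\ 1-(1-1/W)^{|Q|},&\text{otherwise.}\end{cases}$$
Spares are drawn independently for every resource and period, from the law $\pi^*$ proportional to $\pi f$.

Whether or not an exchange occurs, one of the two stacks is not kept. We call it the *discard* $X_{rt}$ of resource $r$ in period $t$, and its tokens are destroyed.

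### 3.4. The schedule

A token launched for $i$ is *successful* if it departs from operations $(i,1),\dots,(i,D_i)$ in turn, each time within the window. Request $i$ adopts the service periods of a successful token of least delay, and is rejected if there is none.

This schedule is feasible. A token is served between its arrival and its departure, different requests use different tokens, and a resource serves at most $b$ tokens per period.

## 4. Insights on delay, fairness and the relaxation

### 4.1. Delay on arbitrary routes

**Theorem 1.** *For every instance and every $h\ge1$, the token procedure with a suitable $\rho$ has the following property. For every $S\subseteq\mathcal I$ and all reals $x_i\ge1$ with $440\,x_i\Phi(h\kappa)\le L_i$,*
$$\Pr\big(d_i>440\,x_i\,\Phi(h\kappa)\ \text{ for all } i\in S\big)\le\exp\Big(-h\sum_{i\in S}x_i\Big).$$

**Proof.** See Appendix A.1.

**Corollary 1.** *Suppose that windows are unlimited. Each of the following is achieved by some schedule that accepts every request.*

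*(a) For any given nonnegative weights summing to one, the weighted average delay is at most $610\,\Phi(\kappa)$.*

*(b) If the requests are partitioned among a set $\mathcal O$ of owners, each holding at least $m$ requests, then every owner has average delay at most $2200\,\Phi(h\kappa)$, where $h=1+(\ln|\mathcal O|)/m$.*

*(c) The maximum delay is at most $440\,\Phi((1+\ln n)\kappa)$.*

**Proof.** See Appendix A.2.

**Remark 2.** Part (b) concerns the min–max fairness criterion of Bertsimas et al. (2014). When $m\ge\ln|\mathcal O|$, imposing it does not change the worst-case order of the delay.

### 4.2. Delay on shortest routes

**Theorem 2.** *Every instance with shortest routes and unlimited windows has a schedule in which all delays are at most $2000\,\Phi(\kappa)$.*

**Proof.** See Appendix A.3.

**Remark 3.** This schedule revises the timetable by one ground delay per request. Each resource then serves its available requests in first-scheduled first-served order with respect to the revised timetable. Reversals of the original order are not excluded.

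### 4.3. Tightness

**Theorem 3.** *For all integers $b\ge1$, $C\ge2b$ and $D\ge1$, there is a layered instance with unlimited windows, congestion at most $C$ and routes of length $D$ in which every schedule has average delay at least $\Phi(\kappa)/900$.*

**Proof.** See Appendix A.4.

Thus Corollary 1(a) and Theorem 2 are optimal up to absolute constants whenever $C\ge2b$.

### 4.4. Strength of the relaxation

**Theorem 4.** *Consider a layered instance with unlimited windows. For every solution of the relaxation there is a schedule with*
$$d_i=0\ \text{ if }\delta_i<\tfrac1{b+1},\qquad d_i=O\big(D^{1/(b+1)}\max\{\delta_i,1\}\big)\ \text{ otherwise.}$$
*On these instances, the worst-case integrality gap for total delay or for maximum delay lies between $D^{1/(b+1)}/450$ and $O(b\,D^{1/(b+1)})$.*

**Proof.** See Appendix A.5.

For general timetables we can also compare with the relaxation, provided that capacity is ample and rejections are allowed. The bound does not depend on the horizon or on $n$.

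**Corollary 2.** *Suppose that the relaxation is feasible with capacity $\sigma b$ and all $L_i=L_0$. Let $h\ge1$ satisfy $h\sigma\le1/880$. With capacity $b$ and windows of width*
$$L=\max\big\{L_0,\ 2\lceil100(220h\sigma)^bD\rceil\big\},$$
*there is a random schedule that rejects each request with probability at most $e^{-h}$.*

**Proof.** See Appendix A.2.

## 5. Example applications

All examples assume unlimited windows.

- **Packet routing.** Take unit capacities, shortest routes and $2\le C\le D$. By Theorems 2 and 3, the worst-case optimal makespan is $D+\Theta(\sqrt{CD})$.

- **Unit-time job shops.** Jobs may revisit machines. By Corollary 1, average waiting time $O(C+\sqrt{CD})$ is attainable. With simultaneous releases, so is makespan $D+O(C\log 2n+\sqrt{CD\log 2n})$. The latter is $(1+o(1))D$ whenever $C\log 2n=o(D)$.

- **Metered traffic.** In a layered network of metering points with $b\ge\log_2D$, Theorem 4 gives every request a delay of $O(\delta_i+1)$. With $b=1$, the relaxation can underestimate the delay by a factor of order $\sqrt D$.

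## 6. Conclusions

For unit durations and waiting that uses no capacity, we have determined the worst-case order of the optimal average delay when $C\ge2b$ and there are no deadlines. The same order governs the maximum delay on shortest routes. Its exponent $1/(b+1)$ also governs the integrality gap on layered instances.

The constants are large and have not been optimized. The main remaining question is whether maximum delay $O(\Phi(\kappa))$ is attainable on arbitrary routes.

## Appendix A. Proofs

### A.1. Proof of Theorem 1

Put $a=C\lambda=\rho b/e^2$ and
$$z(x)=\sum_{m>b}\big(\lceil m/b\rceil-1\big)\frac{x^m}{m!},\qquad g(x)=\frac1{1-z(x)},\qquad H(x)=xg'(x).$$
For $j\ge b$ we have $(ea)^j/j!\le(e^2a/j)^j\le\rho^j$ and $\lfloor j/b\rfloor\le j-b+1$. Hence
$$z'(ea)=\sum_{j\ge b}\lfloor j/b\rfloor\frac{(ea)^j}{j!}\le\frac{\rho^b}{(1-\rho)^2}\le\frac{16}9\rho^b,\qquad z(ea)\le\frac{ea}{b+1}z'(ea)<\frac1{20}.$$
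It follows that
$$H(ea)=\frac{ea\,z'(ea)}{(1-z(ea))^2}\le6a\rho^b. \tag{2}$$
By the multinomial theorem, the possible stack entries have total weight $z(a)$. Therefore $\sum_Q\omega(Q)=g(a)<\infty$, and $\pi$ is well defined.

**Lemma 1.** *The discards $X_{rt}$, over all resources and periods, are independent with law $\pi^*$.*

**Proof.** Let $\nu$ be the law of $C$ independent $\mathrm{Poisson}(\lambda)$ variables.

The service step maps (stack, arriving batch) to (new stack, departing batch). This map is a bijection, because every possible result has exactly one origin:

- A nonzero departing batch that is not large has just arrived.
- A large departing batch $B$ has just been removed from the top, where its entry was $(B,m(B)-1)$.
- If nothing departs and the new stack is empty, nothing has happened.
- If nothing departs and the new top entry is $(B,c)$, then $B$ has just arrived when $c=1$, and the counter has just advanced when $c\ge2$.

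The map preserves the multiset of nonzero batches in the pair, and hence preserves $\omega(Q)\nu(B)$. So it preserves $\pi\otimes\nu$.

The exchange step preserves $\pi\otimes\pi^*$. Indeed, it keeps $Q$ and discards $X$ with probability
$$\pi(Q)(1-f(Q))\pi^*(X)+\pi(X)f(X)\pi^*(Q)=\pi(Q)\pi^*(X),$$
because $\pi^*$ is proportional to $\pi f$. The coins it uses have not been revealed before, so they are independent of the past.

Each pair $(r,t)$ therefore turns $C+2$ independent inputs (a stack, $C$ channel counts and a spare) into $C+2$ independent outputs with the same laws. Every input is either newly sampled or an output of an earlier period, and no output is used twice.

Process the pairs $(r,t)$ one at a time, in order of $t$. By induction, the outputs that have been produced and not yet used are always independent, with their respective laws. Discards are never used, which proves the lemma. ∎

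For a set $A$ of channels, let $n_A(Q)$ count the tokens of $Q$ in those channels.

**Lemma 2.** *If $X$ has law $\pi^*$, then $\mathbb E\,e^{n_A(X)}\le\exp(6\lambda\rho^b|A|/W)$.*

**Proof.** We have $\sum_Q\pi(Q)f(Q)\ge\pi(\emptyset)$. Thus $\pi^*(Q)\le\omega(Q)|Q|/W$ for $Q\ne\emptyset$.

Let $x_A=a+(|A|/C)(ea-a)$. The multinomial theorem gives, for $\theta$ near $1$,
$$\sum_Q\omega(Q)\,\theta^{|Q|}e^{n_A(Q)}=g(\theta x_A).$$
Differentiating at $\theta=1$, both for $A$ and for the empty set, yields
$$\mathbb E\,e^{n_A(X)}-1\le\frac1W\sum_Q\omega(Q)|Q|\big(e^{n_A(Q)}-1\big)=\frac{H(x_A)-H(a)}W .$$
The power series $H$ has nonnegative coefficients, so it is convex on $[0,ea]$. By (2),
$$H(x_A)-H(a)\le\frac{|A|}{C}H(ea)\le6\lambda\rho^b|A|.\qquad∎$$

**Lemma 3.** *For every $S\subseteq\mathcal I$ and all integers $\ell_i$ with $2W\le\ell_i\le L_i$,*
$$\Pr(d_i>\ell_i\text{ for all }i\in S)\le\exp\Big(-\frac{\rho}{110\kappa}\sum_{i\in S}(\ell_i+1)\Big).$$

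**Proof.** Put $\Lambda=\sum_{i\in S}(\ell_i+1)$. We compare a count of launches with a count of discarded tokens.

*Launches.* Call a token *fragile* if one of its first $W$ coins shows heads. This has probability at least $1-1/e$. Let $N_i$ count the fragile tokens launched for $i$ in periods $\tau_{i1},\dots,\tau_{i1}+\ell_i-W$. The $N_i$ are independent Poisson variables with means at least $(1-1/e)\lambda(\ell_i+1)/2$. Hence
$$\mathbb E\,e^{-\sum_{i\in S} N_i}\le\exp\big(-\tfrac12(1-1/e)^2\lambda\Lambda\big)\le e^{-0.199\lambda\Lambda}. \tag{3}$$

*Discards.* Let $Y_i$ count the tokens in the channel of $(i,k)$ in the discard $X_{r(i,k),t}$, summed over all $k$ and all $t$ with $\tau_{ik}\le t\le\tau_{ik}+\ell_i$. Different operations counted in the same discard have different channels. Thus
$$\sum_{i\in S}Y_i=\sum_{r,t}n_{A_{rt}}(X_{rt})$$
for deterministic sets $A_{rt}$ of total size at most $D\Lambda$. Lemmas 1 and 2 give
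$$\mathbb E\,e^{\sum_{i\in S} Y_i}\le\exp(6\lambda\rho^bD\Lambda/W)\le e^{0.06\lambda\Lambda}. \tag{4}$$

*Comparison.* Consider a token counted by $N_i$. Its lateness increases by one exactly when it reveals a coin and survives, and it can survive at most $W-1$ coins. Its lateness therefore never exceeds $\ell_i$, so it stays within the windows of $i$. Either it is successful with delay at most $\ell_i$, or it is destroyed and counted by $Y_i$. Consequently $d_i>\ell_i$ implies $Y_i\ge N_i$.

The two counts need not be independent. By the Markov and Cauchy–Schwarz inequalities, together with (3) and (4), the probability in the lemma is at most
$$\mathbb E\,e^{\frac12\sum_{i\in S}(Y_i-N_i)}\le e^{-0.0695\lambda\Lambda}\le e^{-\rho\Lambda/(110\kappa)}.\qquad∎$$

To prove Theorem 1, write $F=\Phi(h\kappa)\ge1$ and take $\rho=h\kappa/(4F)$. Then $\rho\le1/4$ and $\rho\le\frac14(h\kappa/D)^{1/(b+1)}$. Hence $\rho^bD\le F/4$ and $2W\le52F$.

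Apply Lemma 3 with $\ell_i=\lfloor440x_iF\rfloor$. These integers lie between $2W$ and $L_i$, and $\rho(\ell_i+1)/(110\kappa)\ge hx_i$. ∎

### A.2. Proofs of the corollaries

**Corollary 1.** With unlimited windows, Theorem 1 shows that every request is accepted almost surely.

(a) With $h=1$, integrating the tail gives $\mathbb E\,d_i\le440(1+1/e)\Phi(\kappa)\le610\,\Phi(\kappa)$. Some outcome is no worse than the expected weighted average.

(b) Let $\xi_i$ be the least nonnegative integer with $d_i\le440(\xi_i+1)\Phi(h\kappa)$. Consider an owner whose set $S$ has $s\ge m$ requests. For every nonnegative integer vector $(x_i)_{i\in S}$, Theorem 1 applied to its support gives
$$\Pr(\xi_i=x_i\text{ for all }i\in S)\le e^{-h\sum x_i}.$$
Hence $\mathbb E\,e^{(h/2)\sum_{i\in S}\xi_i}\le(1-e^{-h/2})^{-s}\le e^s$, and
$$\Pr\Big(\sum_{i\in S}\xi_i\ge4s\Big)\le e^{s-2hs}\le e^{-hm}\le\frac1{e|\mathcal O|}.$$
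With positive probability this happens for no owner. Every owner then has average delay at most $5\cdot440\,\Phi(h\kappa)$.

(c) Take $h=1+\ln n$ and use a union bound over the requests. ∎

**Corollary 2.** Consider the operations at a resource whose windows of width $L$ contain period $t$. The fractional solution processes them within $[t-L,t+L_0]$. The congestion is therefore at most $2\sigma b(L+1)$.

If the congestion is at most $b$, use the timetable. Otherwise let $C$ equal the congestion, so that $\kappa\le2\sigma(L+1)$. Apply Lemma 3 with $\rho=220h\sigma$, $S=\{i\}$ and $\ell_i=L$. ∎

### A.3. Proof of Theorem 2

Let $\Delta=\lceil1000\,\Phi(\kappa)\rceil$. Draw independent ground delays $G_i$ uniformly from $\{0,\dots,\Delta-1\}$. Shortest routes do not repeat resources, so we may define the revised time $v(i,r)=G_i+k$ for $r=r(i,k)$. The *rank* of $i$ at $r$ is the pair $(v(i,r),i)$, ordered lexicographically.

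Request $i$ becomes available in period $G_i+1$. In each period, each resource serves up to $b$ available requests of smallest rank and *refuses* the others. If $i$ is available at $r$ in period $t$, then $t-v(i,r)$ is the number of its earlier refusals. It suffices to find ground delays under which no request is refused $\Delta$ times, since then $d_i\le2(\Delta-1)$.

**A sequence of refusals.** Suppose that some request is refused $\Delta$ times, and consider the first period in which this happens. Call that refusal number 1 and its request $i_0$. We construct refusals $1,\dots,\Delta$, going backward in time.

Suppose refusal $j$ concerns request $i_{j-1}$ at resource $r_j$, and that this request has $x_j$ earlier refusals. Thus $x_1=\Delta-1$. Let $J_j$ be the $b$ requests served instead, and let $i_j$ have the smallest rank among them. Put
$$\gamma_j=v(i_{j-1},r_j)-v(i_j,r_j)\ge0.$$
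Request $i_j$ has $x_j+\gamma_j\le\Delta-1$ earlier refusals. For $j<\Delta$, the last of them is refusal $j+1$. It exists because $x_{j+1}=x_j+\gamma_j-1$ gives $x_j\ge\Delta-j$ by induction. Let $p_j\ge0$ be the number of steps from $r_{j+1}$ to $r_j$ on the route of $i_j$.

Telescoping the $x_j$, and using that all revised times lie in $[1,D+\Delta]$, we obtain
$$\sum_{j=1}^{\Delta}\gamma_j=x_\Delta+\gamma_\Delta\le\Delta-1,\qquad\sum_{j=1}^{\Delta-1}p_j\le D+\Delta. \tag{5}$$

The $b\Delta+1$ requests in $\{i_0\},J_1,\dots,J_\Delta$ are distinct. Suppose instead that $i$ occurs at refusal $j$ and also lies in $J_{j'}$ for some $j'>j$. Put $P=p_j+\dots+p_{j'-1}$. Comparing ranks along the sequence gives
$$(v(i,r_j),i)>(v(i,r_{j'})+P,\,i).$$
So the route of $i$ takes more than $P$ steps from $r_{j'}$ to $r_j$. The sequence supplies a walk of $P$ steps between these resources, a contradiction.

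**Counting witnesses.** A *witness* is any choice of $i_0$ and of the data $r_j,J_j,i_j,\gamma_j,p_j$ that is consistent with the routes, has distinct requests and satisfies (5). It *occurs* if, for every $j$,

- $v(i_j,r_j)=v(i_{j-1},r_j)-\gamma_j$, and
- the other members of $J_j$ have revised times at $r_j$ between these two values.

Reveal the ground delays in the order $i_0,J_1,J_2,\dots$. This shows that a witness occurs with probability at most
$$\Delta^{-b\Delta}\prod_j(\gamma_j+1)^{b-1}\le\Delta^{-b\Delta}2^{(b-1)\Delta}.$$

We next count the witnesses that contain a given request. There are at most

- $\Delta D$ choices of an index $j$ at which it occurs and of the resource $r_j$;
- $4^\Delta$ choices of the numbers $\gamma_j$;
- $\binom{D+2\Delta}{\Delta}\le(e(D/\Delta+2))^\Delta$ choices of the numbers $p_j$;
- $C^{\Delta+1}$ choices of $i_0,\dots,i_\Delta$, made outward from $r_j$, which determine the other resources;
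- $\binom{C}{b-1}^\Delta$ choices of the remaining requests.

We have $C\binom C{b-1}\le bC^b/b!\le2^{b-1}(e\kappa)^b$. These witnesses therefore have total probability at most
$$\Delta DC\Big[e\Big(\frac D\Delta+2\Big)\Big(\frac{4e\kappa}\Delta\Big)^b\Big]^\Delta\le\Delta DC\Big[3e\Big(\frac{4e}{1000}\Big)^b\Big]^\Delta\le\Delta DC\,10^{-b\Delta}.$$
Here we used $\kappa\le\Delta/1000$ and $D\kappa^b\le(\Delta/1000)^{b+1}$.

Finally, $C\le b\Delta$, $D\le\Delta^{b+1}$ and $\Delta\ge1000$. The witnesses sharing a request with a given witness thus have total probability at most
$$2b^2\Delta^{b+4}10^{-b\Delta}\le1/4.$$
By the Local Lemma, there are ground delays for which no witness occurs. ∎

### A.4. Proof of Theorem 3

Write $\Psi=\kappa^{b/(b+1)}D^{1/(b+1)}$, so that $\Phi(\kappa)=\kappa+\Psi$.

Suppose first that $\Psi<218\kappa$. Send $C$ requests along one route. The first resource alone forces average delay at least
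$$\frac1\kappa\int_0^\kappa\lfloor x\rfloor\,dx\ge\frac{\kappa-1}2\ge\frac\kappa4\ge\frac{\Phi(\kappa)}{876}.$$

Now suppose that $\Psi\ge218\kappa$. Set
$$\Delta=\lfloor\Psi/109\rfloor,\qquad\mu=\lfloor C/(b+1)\rfloor,\qquad V=\lceil4b\Delta/\mu\rceil.$$
Then $\Delta\ge\Psi/218\ge\kappa$ and $\kappa/4\le\mu\le\kappa$. Hence $4b\le V\le20b\Delta/\kappa$. Take $V$ *bundles* of $\mu$ requests each, so that $n\ge4b\Delta$.

Color the $(b+1)$-element sets of bundles greedily, giving intersecting sets different colors. The number $R$ of colors satisfies
$$R\le(b+1)\binom{V-1}b\le\Big(\frac{2eV}b\Big)^b\le\Big(\frac{109\Delta}\kappa\Big)^b.$$
Consequently $R\Delta\le\Psi^{b+1}/\kappa^b=D$.

A *phase* has one layer for each color. In that layer, each set of that color has one resource, used by all its $(b+1)\mu\le C$ requests. Every other request has a private resource. Any $b+1$ requests then share a resource somewhere in the phase. The instance consists of $\Delta$ phases, followed by private resources up to length $D$.

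Consider a schedule with average delay below $\Delta/2$. More than $n/2$ requests have lateness in $\{0,\dots,\Delta-1\}$ throughout. In any phase, at most $b$ requests can keep the same constant lateness, since $b+1$ of them would overload a shared resource.

At least $n/2-b\Delta\ge n/4$ requests therefore increase their lateness within each phase, and the average delay is at least $\Delta/4$. So every schedule has average delay at least
$$\Delta/4\ge\Psi/872\ge\Phi(\kappa)/876.\qquad∎$$

### A.5. Proof of Theorem 4

For every operation and every integer $y\ge1$, the first two families of constraints in (1) give
$$1-w_{ik,k+y-1}\le1-w_{iD_i,D_i+y-1}\le\delta_i/y. \tag{6}$$

Class 0 consists of the requests with $\delta_i<1/(b+1)$. By (6), each uses more than $b/(b+1)$ units of its layer-$k$ resource in period $k$. At most $b$ of them can share a resource, so they can all run without delay.

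For $j\ge1$, class $j$ consists of the requests with $\delta_i<2^{j-1}$ that lie in no earlier class. By (6), more than half of each of their operations is processed with lateness below $2^j$. Class $j$ therefore has congestion at most $2^{j+1}b$. Theorem 2 schedules it, on its own, with lateness at most
$$2000\,\Phi(2^{j+1})\le8000\cdot2^jD^{1/(b+1)}.$$

Shift these schedules so that classes $0,1,2,\dots$ occupy consecutive disjoint ranges of lateness. All operations at a resource have the same timetable period, so different classes do not conflict. A request of class $j$ now has delay $O(2^jD^{1/(b+1)})$.

For $j\ge2$ we have $\delta_i\ge2^{j-2}$, and for $j=1$ we have $\delta_i\ge1/(b+1)$. This proves the bound on $d_i$ and the upper bound on the gap.

For the lower bound, take the instance of Theorem 3 with $C=2b$. Run half of every request with constant lateness 0 and half with constant lateness 1. This is feasible for the relaxation and has $\delta_i=1/2$ for all $i$. Every schedule has average delay, and hence maximum delay, at least $D^{1/(b+1)}/900$. ∎
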